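\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the pointwise error bounds for the\\
Chebyshev--Jackson series in the CJ-FEAST SVDsolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CJ-FEAST SVDsolver of Jia and Zhang approximates a spectral projector by
the Chebyshev--Jackson series of a step function on $[-1,1]$. Its analysis
rests on their theorem that the series of degree $d$ has pointwise error at
most $\pi^6/(2(d+2)^3\Delta^4)$, where $\Delta$ is the angular distance from
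the point to the nearest other jump. We give a short proof of this theorem
with the same constant. The concavity of the sine bounds the underlying kernel
pointwise, and one integral then treats the points of continuity and the jumps
in $(-1,1)$ together. No moment of the kernel has to be estimated. The same
integral gives the bound $2\pi^5/(3(d+2)^3\Delta^3)$, whose exponents are shown
to be optimal at points of continuity near a jump. For an interval strictly
inside the singular spectrum, we deduce the accuracy estimates for the
approximate spectral projector, with a sufficient series degree that grows like
the reciprocal of the angular gap rather than its $4/3$ power.
\end{abstract}

\section{Introduction}

Many applications need only part of the singular value decomposition (SVD) of a
large matrix. The problem behind this paper is the following: for
$A\in\mathbb{R}^{m\times n}$ with $m\ge n$ and an interval $[a,b]$, find all
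triplets $(\sigma,u,v)$ such that
\[
 Av=\sigma u,\qquad A^Tu=\sigma v,\qquad \|u\|=\|v\|=1,\qquad \sigma\in[a,b].
\]

Methods of FEAST type \cite{polizzi} run subspace iteration on an approximate
spectral projector. The exact projector is a step function of $A^TA$, so one may
approximate it by a Chebyshev series with Jackson damping \cite{dinapoli} and
avoid linear systems altogether. Jia and Zhang \cite{jz} developed this approach
into the CJ-FEAST SVDsolver. Their central result
\cite[Theorems 3.2 and 3.3]{jz} states that the error of the series of degree
$d\ge2$ is at most
\begin{equation}\label{target}
 \frac{\pi^6}{2(d+2)^3\Delta^4}
\end{equation}
at every point of continuity and, if both jumps lie in $(-1,1)$, at the jumps
as well. Here $\Delta$ is the distance to the nearest other jump in the angular
variable. Their estimates for the projector, its trace and the series degree
all follow from \eqref{target}, and the bound is used again in \cite{jz2}.

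The proof in \cite{jz} writes the series as a convolution with a nonnegative
kernel and estimates the fourth moment of that kernel. This requires a
trigonometric majorant of $\tau^4$ and an exact cancellation between the first
two damping factors. The points of continuity and the two jumps are then
treated in three arguments with five auxiliary functions. Jia and Liu \cite{jl}
extend the result to a step function times a polynomial. Their presentation is
more compact, but it takes the fourth moment estimate from \cite{jz} and still
treats the jumps separately. Two recent papers address neighboring questions.
Shah, Urschel and West \cite{suw} find the sharp asymptotic constant of the same
kernel for Lipschitz functions, and Xu, Ni, Li and Zhang \cite{xu} obtain bounds
of order $1/d$ for the undamped and the Lanczos-damped series of a step function.

In this paper we prove \eqref{target} without moments. The kernel is the squared
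modulus of a trigonometric sum whose coefficients sample one arch of the sine.
Since the arch is concave, the triangle inequality bounds the kernel by
$\pi^6/((d+2)^3\tau^4)$ on all of $(0,\pi]$. Integrating this bound gives
\eqref{target}, with exactly that constant, in all three cases at once. It also
gives $2\pi^5/(3(d+2)^3\Delta^3)$, which is smaller whenever $\Delta<3\pi/4$.
No result of \cite{jz} is used.

The tools are classical. The kernel goes back to Fej\'er and Korovkin, and its
factorization is in \cite[Section 1.1.2]{rivlin} and \cite{weisse}. Summing by
parts twice is the standard way to treat convex or concave coefficients
\cite[Chapter V]{zygmund}. Pairing $\tau$ with $-\tau$ is the device of Dini's
test, and it is used at interior points in \cite{jl}. For Jackson's original
kernel \cite{jackson}, which is a different one, quartic decay is evident from
the definition. For the present kernel, quartic decay is known in quantum phase
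estimation, where it is derived from a closed formula; see
\cite[Appendix A]{hhl} and \cite{rendon}. What we add is the observation that
concavity gives a bound which needs no closed formula, holds for every $\tau$,
and is strong enough to yield the theorem of Jia and Zhang in full.

Section~\ref{sec:pre} recalls the projector and the iteration.
Section~\ref{sec:cj} can be read on its own: Lemmas~\ref{lem:conv} and
\ref{lem:decay} and Theorem~\ref{thm:main} make up the whole proof, and
Theorem~\ref{thm:sharp} discusses the exponents. Section~\ref{sec:proj} passes
to matrices, Section~\ref{sec:conv} completes the account with the convergence
of the iteration, and Section~\ref{sec:end} concludes.

We write $\|\cdot\|$ for the 2-norm, $\sigma_{\min}$ for the smallest singular
value of $A$, and $X\preceq Y$ if $Y-X$ is symmetric positive semi-definite.

\section{Preliminaries and the basic iteration}\label{sec:pre}

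Let $\sigma_1,\dots,\sigma_n$ be the singular values of $A$, in no particular
order for now, and let $V=[v_1,\dots,v_n]$ hold the right singular vectors, so
that
\[
 S:=A^TA=V\diag(\sigma_1^2,\dots,\sigma_n^2)V^T .
\]
The (generalized) spectral projector associated with $[a,b]$ is
\begin{equation}\label{PS}
 P_S=\sum_{\sigma_i\in(a,b)}v_iv_i^T+\frac12\sum_{\sigma_i\in\{a,b\}}v_iv_i^T .
\end{equation}
The solver starts from an approximation $P$ of $P_S$ and a column orthonormal
matrix $\hat V^{(0)}\in\mathbb{R}^{n\times p}$. Iteration $k$ produces an
orthonormal basis $Q^{(k)}$ of the range of $P^k\hat V^{(0)}$. The Ritz values
$\hat\sigma_1^{(k)},\dots,\hat\sigma_p^{(k)}$ are the singular values of
$AQ^{(k)}$.

\section{The Chebyshev--Jackson series of a step function}\label{sec:cj}

Fix $0\le\beta<\alpha\le\pi$. Let $h$ be the function on $[-1,1]$ that equals
$1$ on $(\cos\alpha,\cos\beta)$, $\frac12$ at the two ends of this interval, and
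$0$ elsewhere. For an integer $d\ge0$ put
\[
 N=d+2,\qquad \zeta=\frac{\pi}{N}.
\]
With $T_j$ the Chebyshev polynomials of the first kind, the Chebyshev--Jackson
series of $h$ is
\[
 \psi_d(x)=\frac{c_0}{2}+\sum_{j=1}^d\rho_{j,d}\,c_jT_j(x),
\]
where
\[
 c_j=\frac2\pi\int_\beta^\alpha\cos jt\,dt,\qquad
 \rho_{j,d}=\frac{(N-j)\cos j\zeta+\cot\zeta\,\sin j\zeta}{N}.
\]
We work with the even $2\pi$-periodic functions $g(\theta)=h(\cos\theta)$ and
$q_d(\theta)=\psi_d(\cos\theta)$, and with the kernel
\[
 u_d(\tau)=\frac12+\sum_{j=1}^d\rho_{j,d}\cos j\tau .
\]
Let $s_k=\sin k\zeta$ for $0\le k\le N$ and $s_k=0$ for all other integers $k$,
and put
\[
 w(\tau)=\sum_k s_k\ee^{\ii k\tau}.
\]

The first lemma collects standard facts \cite[Section 1.1.2]{rivlin}, which are
also the starting point of \cite{jz}. We verify them to keep the paper
self-contained.

\begin{lemma}\label{lem:conv}
It holds that
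\begin{equation}\label{facts}
 u_d=\frac{|w|^2}{N},\qquad
 \frac1\pi\int_{-\pi}^{\pi}u_d(\tau)\,d\tau=1,\qquad
 q_d(\theta)=\frac1\pi\int_{-\pi}^{\pi}g(\theta+\tau)u_d(\tau)\,d\tau .
\end{equation}
In particular, $0\le q_d\le1$.
\end{lemma}

\begin{proof}
For $0\le j\le d$,
\[
 2\sum_ks_ks_{k+j}=\sum_{k=1}^{N-j}\bigl(\cos j\zeta-\cos(2k+j)\zeta\bigr)
 =(N-j)\cos j\zeta+\frac{\sin(j+1)\zeta+\sin(j-1)\zeta}{2\sin\zeta}
 =N\rho_{j,d},
\]
since the sum of the $\cos(2k+j)\zeta$ telescopes after multiplication by
$2\sin\zeta$. Expanding $|w|^2$ now gives the first identity. The other two
follow by termwise integration, because $g$ is even with cosine coefficients
$c_j$, so that
$\frac1\pi\int_{-\pi}^{\pi}g(\theta+\tau)\cos j\tau\,d\tau=c_j\cos j\theta$.
Thus $q_d(\theta)$ is an average of values of $g$, and these lie in $[0,1]$.
\end{proof}

The next lemma replaces the fourth moment estimate.

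\begin{lemma}\label{lem:decay}
For $0<\tau\le\pi$ we have $u_d(\tau)\le\dfrac{\pi^6}{N^3\tau^4}$.
\end{lemma}

\begin{proof}
Let $\delta_k=s_{k-1}-2s_k+s_{k+1}$. Shifting indices gives
\begin{equation}\label{parts}
 \sum_{k=0}^N\delta_k\ee^{\ii k\tau}=(\ee^{\ii\tau}-2+\ee^{-\ii\tau})\,w(\tau)
 =-4\sin^2(\tau/2)\,w(\tau).
\end{equation}
Here $\delta_0=\delta_N=\sin\zeta$, and the other $\delta_k$ are nonpositive
because the sine is concave on $[0,\pi]$. Taking $\tau=0$ in \eqref{parts} shows
that $\sum\delta_k=0$, and so $\sum|\delta_k|=4\sin\zeta$. By the triangle
inequality and $\sin(\tau/2)\ge\tau/\pi$,
\[
 |w(\tau)|\le\frac{\sin\zeta}{\sin^2(\tau/2)}\le\frac{\pi^3}{N\tau^2}.
\]
The claim follows from $u_d=|w|^2/N$.
\end{proof}

For $\theta\in[0,\pi]$ define
\begin{equation}\label{Delta}
 \Delta_\theta=\begin{cases}
 \min\{|\theta-\alpha|,|\theta-\beta|\}, & \theta\ne\alpha,\beta,\\
 \min\{\alpha-\beta,\,2\pi-2\alpha\}, & \theta=\alpha,\\
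 \min\{\alpha-\beta,\,2\beta\}, & \theta=\beta.
 \end{cases}
\end{equation}
Then $\Delta_\theta\le\pi$. It vanishes only if $\theta=\alpha=\pi$ or
$\theta=\beta=0$, two cases that are excluded in \cite{jz} as well. Otherwise
$\Delta_\theta$ is the distance from $\theta$ to the nearest other point of
$\{\pm\alpha,\pm\beta\}+2\pi\mathbb{Z}$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $d\ge0$, and let $\theta\in[0,\pi]$ satisfy $\Delta_\theta>0$. Then
\begin{equation}\label{main}
 |q_d(\theta)-g(\theta)|<\min\left\{\frac{\pi^6}{2(d+2)^3\Delta_\theta^4},\
 \frac{2\pi^5}{3(d+2)^3\Delta_\theta^3}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $G(\tau)=g(\theta+\tau)+g(\theta-\tau)-2g(\theta)$, so that $|G|\le2$. The
function $g$ is constant on each of $(\theta-\Delta_\theta,\theta)$ and
$(\theta,\theta+\Delta_\theta)$, and $g(\theta)$ is the mean of the two
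constants, whether or not $\theta$ is a jump. Hence $G=0$ on
$(0,\Delta_\theta)$. Since $u_d$ is even, \eqref{facts} gives
\begin{equation}\label{error}
 q_d(\theta)-g(\theta)=\frac1\pi\int_{\Delta_\theta}^{\pi}G(\tau)u_d(\tau)\,d\tau .
\end{equation}
By Lemma~\ref{lem:decay},
\[
 |q_d(\theta)-g(\theta)|\le\frac{2\pi^5}{N^3}\int_{\Delta_\theta}^{\pi}\frac{d\tau}{\tau^4}.
\]
The last integral is less than both
$\int_{\Delta_\theta}^\infty\pi\tau^{-5}d\tau=\pi/(4\Delta_\theta^4)$ and
$\int_{\Delta_\theta}^\infty\tau^{-4}d\tau=1/(3\Delta_\theta^3)$.
\end{proof}

\begin{remark}
The first bound in \eqref{main} is \cite[Theorem 3.2]{jz} for
$\theta\ne\alpha,\beta$, and it gives the two inequalities of
\cite[Theorem 3.3]{jz} for $\theta=\alpha$ and $\theta=\beta$. The constants are
the same, and the assumption $d\ge2$ is not needed. The last assertion of
Lemma~\ref{lem:conv} is \cite[Theorem 3.1]{jz}.
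\end{remark}

The optimality of the rate $(d+2)^{-3}$ was observed numerically in
\cite{jz,jl}. It can be read off from \eqref{parts} and \eqref{error}, as we show
next. Nothing else in the paper depends on this result.

\begin{theorem}\label{thm:sharp}
Let $0<\beta<\alpha<\pi$ and $\eta=\min\{\alpha-\beta,\,2\beta,\,2\pi-2\alpha\}$.
If $\theta\in[0,\pi]\setminus\{\alpha,\beta\}$ and $\Delta_\theta\le\eta$, then
\[
 \lim_{d\to\infty}(d+2)^3\,|q_d(\theta)-g(\theta)|\ge\frac{7\pi}{12\Delta_\theta^3}.
\]
\end{theorem}

\begin{proof}
Since $\delta_k=(2\cos\zeta-2)s_k$ for $0<k<N$, relation \eqref{parts} becomes
$2(\cos\tau-\cos\zeta)w(\tau)=\sin\zeta\,(1+\ee^{\ii N\tau})$. For
$\zeta<\tau\le\pi$ this gives the known closed formula
\[
 N^3u_d(\tau)=\frac{(N\sin\zeta)^2}{2(\cos\zeta-\cos\tau)^2}\,(1+\cos N\tau).
\]
The fraction tends to $\pi^2/(8\sin^4(\tau/2))$ uniformly on
$[\Delta_\theta,\pi]$. By \eqref{error} and the Riemann--Lebesgue lemma,
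\[
 \lim_{d\to\infty}N^3\bigl(q_d(\theta)-g(\theta)\bigr)
 =\frac\pi8\int_{\Delta_\theta}^{\pi}\frac{G(\tau)}{\sin^4(\tau/2)}\,d\tau .
\]
As $g(\theta)\in\{0,1\}$, the differences $g(\theta\pm\tau)-g(\theta)$ are all
nonnegative or all nonpositive. The four jumps of $g$ cut the circle into arcs
of length at least $\eta$, so $2\Delta_\theta\le2\eta\le\pi$. For
$\Delta_\theta<\tau<2\Delta_\theta$, one of the points $\theta\pm\tau$ has passed
a jump nearest to $\theta$ but not the following one, and so $|G(\tau)|\ge1$. The
modulus of the limit is therefore at least
$\frac\pi8\int_{\Delta_\theta}^{2\Delta_\theta}16\tau^{-4}d\tau
=7\pi/(12\Delta_\theta^3)$.
\end{proof}

Thus, in the second bound of \eqref{main}, the power of $d+2$ cannot be raised,
and with that power fixed the power of $\Delta_\theta$ cannot be lowered. We make
no claim that the constant is optimal.

\section{The approximate spectral projector and its accuracy}\label{sec:proj}

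Suppose that $\sigma_{\min}<a<b<\|A\|$, and put
\[
 l(x)=\frac{2x-\|A\|^2-\sigma_{\min}^2}{\|A\|^2-\sigma_{\min}^2},\qquad
 \alpha=\arccos l(a^2),\quad \beta=\arccos l(b^2),\quad
 \theta_i=\arccos l(\sigma_i^2).
\]
Then $0<\beta<\alpha<\pi$, and \eqref{PS} reads $P_S=h(l(S))$. The solver uses
$P=\psi_d(l(S))$, whose eigenvalues are $\gamma_i=q_d(\theta_i)$. Define the
angular gap
\[
 \Delta_{\min}=\min_{1\le i\le n}\Delta_{\theta_i}>0 .
\]

\begin{theorem}\label{thm:proj}
Let $\sigma_{\min}<a<b<\|A\|$. Then $0\preceq P\preceq I$,
\begin{equation}\label{proj}
 \|P_S-P\|<\min\left\{\frac{\pi^6}{2(d+2)^3\Delta_{\min}^4},\
 \frac{2\pi^5}{3(d+2)^3\Delta_{\min}^3}\right\},
\end{equation}
and $|\tr P_S-\tr P|\le n\|P_S-P\|$. If
\begin{equation}\label{degree}
 d+2\ge\min\left\{\frac{\sqrt[3]{2}\,\pi^2}{\Delta_{\min}^{4/3}},\
 \frac{3\pi}{\Delta_{\min}}\right\},
\end{equation}
then $\|P_S-P\|<\frac14$, and $\gamma_i$ lies in $(\frac34,1]$,
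$(\frac14,\frac34)$ or $[0,\frac14)$ according as $\sigma_i\in(a,b)$,
$\sigma_i\in\{a,b\}$ or $\sigma_i\notin[a,b]$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:conv} gives $\gamma_i\in[0,1]$. Since
$P_S-P=V\diag\bigl(g(\theta_i)-q_d(\theta_i)\bigr)V^T$, the trace bound is
immediate and \eqref{proj} follows from Theorem~\ref{thm:main}. The two
thresholds in \eqref{degree} make the corresponding bounds in \eqref{proj} at
most $\frac14$ and $2\pi^2/81<\frac14$, respectively. In either case
$|\gamma_i-g(\theta_i)|<\frac14$ for all $i$.
\end{proof}

\begin{remark}
The gap in \cite{jz} is measured from $a$ and $b$ to the nearest singular values
inside and outside the interval. This presupposes $\sigma_{\min}<a<b<\|A\|$ and
a singular value inside. That gap is at most $\Delta_{\theta_i}$ whenever
$\sigma_i\ne a,b$. It is also at most
$\min\{\beta,\pi-\alpha,\alpha-\beta\}\le\min\{\Delta_\alpha,\Delta_\beta\}$.
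Hence it does not exceed our $\Delta_{\min}$, and Theorem~\ref{thm:proj} contains
\cite[Theorems 4.1 and 4.2]{jz}. The second threshold in \eqref{degree} improves
the one given there. For $\Delta_{\min}=10^{-3}$, for example, it lowers the
sufficient degree from about $1.2\times10^5$ to about $9.4\times10^3$.
\end{remark}

\section{Convergence of the iteration}\label{sec:conv}

We keep the assumptions of Section~\ref{sec:proj} and label the singular values
so that $\gamma_1\ge\dots\ge\gamma_n$. Under \eqref{degree}, those in $[a,b]$
come first. For $1\le p<n$, partition
\[
 V=[V_p,V_\perp],\qquad
 \diag(\gamma_i)=\diag(\Gamma_p,\Gamma_\perp),\qquad
 \diag(\sigma_i)=\diag(\Sigma_p,\Sigma_\perp)
\]
after the first $p$ indices. The distance between the ranges of $Q^{(k)}$ and
$V_p$ is $\epsilon_k=\|V_\perp^TQ^{(k)}\|$.

For completeness we recover \cite[Theorem 5.1]{jz}, with $\epsilon_k^2$ in place
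of its factor $3\epsilon_k^2+\epsilon_k^4$. This part is standard: the subspace
estimate is the usual one, and Ritz value bounds of this form are known for
general invariant subspaces \cite{akpp,ka}. We use Weyl's monotonicity theorem,
by which $X\preceq Y$ implies that the $j$th largest eigenvalue of $X$ is at most
that of $Y$.

\begin{theorem}\label{thm:iter}
Assume that $\gamma_p>\gamma_{p+1}$ and that $V_p^T\hat V^{(0)}$ is invertible.
Put
\[
 E^{(k)}=\Gamma_\perp^kV_\perp^T\hat V^{(0)}(V_p^T\hat V^{(0)})^{-1}\Gamma_p^{-k},
 \qquad M^{(k)}=I+(E^{(k)})^TE^{(k)}.
\]
Then $Q^{(k)}=(V_p+V_\perp E^{(k)})(M^{(k)})^{-1/2}U^{(k)}$ with $U^{(k)}$
orthogonal, and
\begin{equation}\label{dist}
 \epsilon_k=\frac{\|E^{(k)}\|}{\sqrt{1+\|E^{(k)}\|^2}}\le\|E^{(k)}\|
 \le\Bigl(\frac{\gamma_{p+1}}{\gamma_p}\Bigr)^k\|E^{(0)}\|.
\end{equation}
If the Ritz values are arranged in the same order of size as
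$\sigma_1,\dots,\sigma_p$, then
\begin{equation}\label{ritz}
 |(\hat\sigma_i^{(k)})^2-\sigma_i^2|\le\|A\|^2\epsilon_k^2,\qquad i=1,\dots,p.
\end{equation}
\end{theorem}

\begin{proof}
We drop the superscript $(k)$. The matrix
$P^k\hat V^{(0)}(V_p^T\hat V^{(0)})^{-1}\Gamma_p^{-k}=V_p+V_\perp E$ has the same
range as $Q$ and has Gram matrix $M$. This gives the form of $Q$. Put
$C=V_p^TQ=M^{-1/2}U$ and $D=V_\perp^TQ$. Then $D^TD=I-C^TC=U^T(I-M^{-1})U$, which
proves the equality in \eqref{dist} and shows that
$(1-\epsilon_k^2)I\preceq M^{-1}\preceq I$. The last inequality in \eqref{dist}
follows from the definition of $E$ and from $\gamma_i\ge0$.

The squared Ritz values are the eigenvalues of
$Q^TSQ=C^T\Sigma_p^2C+D^T\Sigma_\perp^2D$. The first term has the same
eigenvalues as $\Sigma_pCC^T\Sigma_p=\Sigma_pM^{-1}\Sigma_p$, which lies between
$(1-\epsilon_k^2)\Sigma_p^2$ and $\Sigma_p^2$. The second term lies between $0$
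and $\|A\|^2\epsilon_k^2I$. By monotonicity,
$(1-\epsilon_k^2)\sigma_i^2\le\hat\sigma_i^2\le\sigma_i^2+\|A\|^2\epsilon_k^2$,
and \eqref{ritz} follows.
\end{proof}

The Ritz vector bounds of \cite[Theorem 5.2]{jz} come from general
Rayleigh--Ritz theory rather than from the series, and we do not revisit them.

\section{Conclusions}\label{sec:end}

We have derived the pointwise error bounds of Jia and Zhang, with their
constants, from one inequality for the kernel and one integral. The inequality
comes from the concavity of the sine, and the integral covers the points of
continuity and the interior jumps alike. The argument also replaces
$\Delta^{-4}$ by the optimal power $\Delta^{-3}$. As a result, for an interval
strictly inside the singular spectrum, any degree with
$d+2\ge3\pi/\Delta_{\min}$ makes the desired right singular subspace a dominant
eigenspace of the approximate spectral projector.

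\end{document}
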